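\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{restate}[1]{\par\medskip\noindent\textbf{Restatement of #1.}\ \itshape}{\par\medskip}

\newcommand{\HATL}{\texttt{HyperATL}$^*$}
\newcommand{\LTL}{\texttt{LTL}}
\newcommand{\EXPTIME}{\texttt{EXPTIME}}
\newcommand{\EXPSPACE}{\texttt{EXPSPACE}}
\newcommand{\strat}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\X}{\mathord{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ninf}{\mathbb{N}_\infty}
\newcommand{\fm}[1]{\mathit{#1}}

\title{HyperATL$^*$ Model Checking without Yardsticks}
\author{Claude}
\date{Autonomous unpublished manuscript}

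\begin{document}
\maketitle

\begin{abstract}
\HATL{} is a temporal logic for hyperproperties in which paths are the outcomes
of games. Beutner and Finkbeiner showed that model checking formulas with $k$
complex and $l$ simple quantifiers is in $(2k+l)$-\EXPTIME, and that for linear
(prenex) formulas with $l\geq 1$ it is $(2k+l-1)$-\EXPSPACE-complete in the size
of the formula. Most of the work lies in the lower bound, which forces the
players to build a tower of counters. We give a short proof in which no counter
is ever verified. One existential path carries a computation together with
unchecked addresses, and every further quantifier only marks up to four
positions from left to right. We also include a compact proof of the upper
bounds, which follows the original algorithm.
\end{abstract}

\section{Introduction}

Hyperproperties~\cite{CS10} relate several executions of a system, with
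information-flow policies as the standard example. The logic \HATL{} of Beutner
and Finkbeiner~\cite{BF21} specifies such properties for multi-agent systems.
Its quantifier $\strat{A}\pi.\,\varphi$ asks whether the coalition $A$ can play
so that every resulting path $\pi$ satisfies $\varphi$. For instance,
\[
  \forall \pi_1.\ \strat{A}\pi_2.\ \square\,(o_{\pi_1}\leftrightarrow o_{\pi_2})
\]
says that $A$ can reproduce the output of any given execution. A quantifier is
\emph{simple} if it amounts to $\forall$ or $\exists$, and \emph{complex}
otherwise.

The main result of~\cite{BF21} measures the cost of model checking by the number
$k$ of complex and the number $l$ of simple quantifiers. The problem is in
$(2k+l)$-\EXPTIME, and for linear formulas with $l\geq1$ it is
$(2k+l-1)$-\EXPSPACE-complete. The hardness proof builds \emph{yardsticks},
i.e., paths with marks at a prescribed, very large distance. For each complex
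quantifier, one player writes two interleaved counters. The opponent may
challenge them, and the challenge may in turn be disputed with the help of the
next smaller yardstick. The result is then combined with Rabe's
constructions~\cite{Rab16} for simple quantifiers and for Turing machines.
In this paper, we replace all of this by one direct reduction, based on two
observations.

\paragraph{Unchecked Addresses}
To compare successive configurations of a machine, we give each tape cell an
address in nested binary notation. Nothing forces the addresses to be well
formed, distinct or consecutive. We only require that the last cells of the two
configurations pass the address comparison, and that whenever two cells pass it,
so do their left neighbours. Corresponding cells then pass the comparison
\emph{whatever} it means on malformed addresses. Correct addresses are needed
only to exhibit a witness when the machine accepts.

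\paragraph{Two Rounds per Sweep}
Nested addresses are compared by a game with one round per exponential. In round
$i$, one player picks a position $x_i$ in the earlier configuration and a
position $y_i$ in the later one, and both sequences increase. As $x_i$ and $y_i$
belong to the same player, their order is immaterial. We swap them in every
second round and regroup:
\[
  (\forall x_1\,\forall y_1\,\exists y_2)\ \
  (\exists x_2\,\forall x_3\,\forall y_3\,\exists y_4)\ \
  (\exists x_4\,\forall x_5\,\forall y_5\,\exists y_6)\ \cdots
\]
Within a group the positions increase, so agents can choose them during a single
play by deciding when to stop waiting. This is why a complex quantifier is worth
two exponentials.

\paragraph{Contributions}
We reprove the complexity theorems of~\cite{BF21} in full.
\begin{itemize}
\item For all $k\geq0$ and $l\geq1$, we give a new proof of
  $(2k+l-1)$-\EXPSPACE-hardness for linear formulas on a fixed game structure
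  (Theorem~\ref{thm:lower}). It starts from Turing machines, uses no earlier
  hardness result, and treats simple and complex quantifiers alike.
\item We prove the upper bounds from standard facts on automata
  (Theorem~\ref{thm:upper}). Here the algorithm is that of~\cite{BF21}, and
  only the presentation is shorter.
\end{itemize}

\section{Preliminaries}

Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The classes $j$-\EXPTIME{}
and $j$-\EXPSPACE{} are given by the resource bound $\exp_j(\poly(n))$, so
$0$-\EXPSPACE{} is \texttt{PSPACE}. Hardness refers to polynomial-time
reductions.

\paragraph{Concurrent Game Structures}
A (multi-stage) concurrent game structure~\cite{AHK02,BF21}, or CGS, is a tuple
$\G=(S,s_0,\Xi,\mathcal{M},\delta,d,\mathbf{AP},L)$. It has finite sets of
states $S$, agents $\Xi$, moves $\mathcal{M}$ and propositions $\mathbf{AP}$, an
initial state $s_0$, a transition function
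$\delta:S\times\mathcal{M}^\Xi\to S$ given as a table, and a labelling
$L:S\to2^{\mathbf{AP}}$. The function $d:\Xi\to\mathbb{N}$ assigns a stage to
each agent. A strategy for an agent selects a move, given the states visited so
far and the moves of the agents of earlier stages in the current step. For a
family $F_A$ of strategies for the agents in $A$, the set $\fm{out}(s,F_A)$
consists of the infinite paths from $s$ that can arise when these agents follow
$F_A$. Our lower bound uses a single stage.

\paragraph{Alternating Automata}
An alternating parity automaton (APA) assigns to each state $q$ a colour in
$\mathbb{N}$ and, for each letter $a$, a positive Boolean formula $\rho(q,a)$
over the states. On an infinite word, two players move from the initial state
through these formulas, one letter at a time. The $\exists$-player resolves
disjunctions and the $\forall$-player conjunctions. The $\exists$-player wins if
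the play reaches $\top$, or if it is infinite and the least colour seen
infinitely often is even. The word is accepted if she has a winning strategy. In
that case she has a positional one, which depends only on the time and the
current place in a transition formula~\cite{EJ91,Zie98}.

An APA is a nondeterministic B\"uchi automaton (NBA) if its transitions are
disjunctions of states and its colours are $0$ and $1$. It is deterministic if
its transitions are single states. We use the following classical facts.

\begin{theorem}\label{thm:aut}
Let $\A$ be an APA of size $m$ with $c$ colours.
\begin{enumerate}
\item The \emph{dual} of $\A$, obtained by dualising the transition formulas and
  adding $1$ to all colours, accepts the complement~\cite{MS87}.
\item An equivalent NBA is computable in time $2^{\poly(m)}$. Its states have
  names of length $\poly(m)$, and it can be explored in space
  $\poly(m)$~\cite{MH84,DK08}.
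\item If $\A$ is an NBA, an equivalent deterministic automaton with $O(m)$
  colours is computable in time $2^{\poly(m)}$~\cite{Saf88,Pit07}.
\item Over a one-letter alphabet, acceptance is a finite parity game and is
  decidable in time $m^{O(c)}$~\cite{Zie98}.
\end{enumerate}
\end{theorem}

\section{HyperATL*}

We recall the logic from~\cite{BF21}. With $a\in\mathbf{AP}$, $A\subseteq\Xi$
and $\pi$ a path variable, its formulas are
\[
  \varphi ::= a_\pi \mid \neg\varphi \mid \varphi\wedge\varphi \mid \X\varphi
  \mid \varphi\U\varphi \mid \strat{A}\pi.\,\varphi .
\]
We use the usual abbreviations, including $\lozenge$ and $\square$. The simple
quantifiers are $\forall\pi:=\strat{\emptyset}\pi$ and
$\exists\pi:=\strat{\Xi}\pi$. A formula is \emph{linear} if it is a sequence of
quantifiers followed by a quantifier-free formula.

\paragraph{Semantics}
Formulas are evaluated on an assignment $\Pi$ of paths to path variables. The
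atom $a_\pi$ holds if $a$ labels the first state of $\Pi(\pi)$. The temporal
operators behave as in \LTL{} and advance all paths together. Finally,
\[
  \Pi\models\strat{A}\pi.\,\varphi \quad\text{iff}\quad
  \exists F_A.\ \forall p\in\fm{out}(s,F_A).\ \Pi[\pi\mapsto p]\models\varphi,
\]
where $s$ is the first state of the most recently bound path, or $s_0$ if $\Pi$
is empty. In a linear formula, every game therefore starts in $s_0$. Model
checking asks whether a closed formula holds under the empty assignment, written
$\G\models\varphi$.

\section{HyperATL* Model Checking}\label{sec:mc}

Following~\cite{BF21}, we translate each subformula $\varphi$ in the scope of
$r$ quantifiers into an APA $\A_\varphi$ over $S^r$. It reads the $r$ bound
paths in parallel.

\paragraph{Boolean and Temporal Operators}
An atom needs one state with transitions $\top$ and $\bot$. For a negation we
take the dual. For $\varphi_1\wedge\varphi_2$, $\X\varphi_1$ and
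$\varphi_1\U\varphi_2$, we add a new initial state $q$ of colour $1$ to the
automata of the operands. If $q_i$ is the initial state of $\A_{\varphi_i}$,
then $\rho(q,a)$ is, respectively,
\[
  \rho(q_1,a)\wedge\rho(q_2,a), \qquad q_1, \qquad
  \rho(q_2,a)\vee(\rho(q_1,a)\wedge q).
\]

\paragraph{Quantification}
We read $\forall\pi.\,\psi$ as $\neg\exists\pi.\,\neg\psi$. For any other
formula $\varphi=\strat{A}\pi.\,\psi$, we convert $\A_\psi$ into an NBA $\B$,
which we also determinise if the quantifier is complex. Let $\lambda$ give the
sets of successors in $\B$. The states of $\A_\varphi$ are pairs $(s,q)$ of
states of $\G$ and $\B$, coloured like $q$, and
\[
  \rho((s,q),a)=\bigvee_{q'\in\lambda(q,(a,s))}\
  \bigvee_{\sigma_1}\bigwedge_{\sigma'_1}\cdots
  \bigvee_{\sigma_m}\bigwedge_{\sigma'_m}
  \big(\delta(s,\sigma_1\cup\sigma_1'\cup\dots\cup\sigma_m\cup\sigma_m'),\,q'\big).
\]
Here $\sigma_i$ and $\sigma'_i$ range over the moves of the agents of the $i$th
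stage inside and outside $A$. On the letter $a$, a fresh initial state of colour
$1$ acts like $(s,q_0)$, where $q_0$ is initial in $\B$ and $s$ is the last
component of $a$ (or $s_0$ if $r=0$).

\begin{proposition}\label{prop:equiv}
$\A_\varphi$ accepts exactly the tuples of paths that satisfy $\varphi$.
\end{proposition}

\begin{theorem}\label{thm:upper}
Fix $k,l$ with $k+l\geq1$. For \HATL{} formulas with $k$ complex and $l$ simple
quantifiers, model checking is in $(2k+l)$-\EXPTIME. For linear formulas and
$l\geq1$, it is in $(2k+l-1)$-\EXPSPACE.
\end{theorem}

The proofs are in Appendix~\ref{app:mc}. They also cover the parallel
composition of a fixed number of quantifiers~\cite{BF21}, counted as one complex
quantifier, since this is an ordinary quantifier over a product of copies of
$\G$.

\section{Lower Bounds for HyperATL* Model Checking}\label{sec:lb}

\begin{theorem}\label{thm:lower}
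For all $k\geq0$ and $l\geq1$, there is a fixed CGS on which model checking
linear \HATL{} formulas with $k$ complex and $l$ simple quantifiers is
$(2k+l-1)$-\EXPSPACE-hard.
\end{theorem}

This section gives the construction and the four lemmas behind it.
Appendix~\ref{app:lb} contains their proofs.

Put $h=2k+l-1$, and fix a deterministic one-tape machine $T$ for an
$h$-\EXPSPACE-complete language. For an input $w$, choose $n\geq|w|+2$,
polynomial in $|w|$, such that $T$ stays within $\exp_h(n)$ tape cells. This
count includes a left end marker $\#$ that the head never visits. Configurations
are words over an alphabet $\Gamma$ consisting of $\#$, the tape symbols, and
the pairs of a state and a tape symbol. Halting configurations repeat forever.

Let $f:\Gamma^3\to\Gamma$ be the usual local rule, which computes the next
content of a cell from the cell and its two neighbours. We arrange that
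$f(\alpha,\beta,\gamma)=\#$ iff $\beta=\#$, and that as a neighbour $\#$ acts
like any symbol without the head. A head that walks onto $\#$ thus disappears.

\subsection{Unchecked Addresses}

Let $\Sigma=\Sigma_0\uplus\dots\uplus\Sigma_h$, where $\Sigma_j$ is a copy of
$\{0,1\}$ for $j<h$ and $\Sigma_h=\Gamma\times\Gamma$. A position of a word in
$\Sigma^\omega$ has \emph{level} $j$ if its letter is in $\Sigma_j$. A position
$x$ of level $h$ is a \emph{cell}, and we write its letter as
$(\fm{old}(x),\fm{new}(x))$. It is a \emph{wall} if $\fm{old}(x)=\#$. A
\emph{row} extends from a wall up to, but not including, the next wall. For any
position $z$, let $z^+$ be the first cell after $z$ in the same row, if there is
one.

A \emph{draft} is a word in $\Sigma^\omega$ such that
\begin{enumerate}
\item it starts with $(\#,\#)$ and has infinitely many walls;
\item the old symbols of the first row spell the initial configuration on $w$,
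  padded with any number of blanks;
\item $\fm{new}(y)=f(\fm{old}(x),\fm{old}(y),\fm{old}(z))$ for any three
  successive cells $x,y,z$, walls included;
\item some old symbol contains the accepting state.
\end{enumerate}
These conditions ignore all letters of level below $h$. Since \LTL{} can skip to
the next cell by $\X(\neg\fm{cell}\U(\fm{cell}\wedge\cdot\,))$, they are
expressed by an \LTL{} formula $\fm{draft}$ of polynomial size.

A draft is \emph{coherent} if the new symbols of each row spell the old symbols
of the next row. Its rows then follow the computation of $T$ on a tape of some
fixed length, and the head vanishes for good if it runs off that tape. Hence
\emph{if a coherent draft exists, $T$ accepts $w$}.

To test coherence, let $h\geq1$. The \emph{children} of a position $x$ of level
$j\geq2$ are the positions of level $j-1$ between $x$ and the next position of
level at least $j$. Positions of level $1$ have no children. For positions $x,y$
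of the same level $j\geq1$, we define $x\sim y$ by recursion:
\begin{itemize}
\item If $j=1$, then $x\sim y$ iff $x$ and $y$ are followed by the same $n$
  letters.
\item If $j\geq2$, then $x\sim y$ unless some child $x'$ of $x$ and some child
  $y'$ of $y$ carry different bits and satisfy $x'\sim y'$.
\end{itemize}
On an arbitrary draft, $\sim$ need not even be reflexive. Our only requirement
on the addresses is the following.
\begin{itemize}
\item[$(*)$] Let $x$ be a cell and $y$ a cell of the next row. If $x^+$ and
  $y^+$ are both undefined, or both defined with $x^+\sim y^+$, then $x\sim y$
  and $\fm{new}(x)=\fm{old}(y)$.
\end{itemize}

\begin{lemma}\label{lem:draft}
Let $h\geq1$. Then $T$ accepts $w$ iff some draft satisfies $(*)$.
\end{lemma}

\subsection{The Pebble Game}

For the rest of this section let $h\geq2$. The cases $h\leq1$ have no complex
quantifier and need no game; they are treated in Appendix~\ref{app:lb}.

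Two positions $x,y$ of the same level $j\geq1$ \emph{disagree} if they carry
different bits (for $j<h$) or if $\fm{new}(x)\neq\fm{old}(y)$ (for $j=h$). They
\emph{clash} if they disagree and, in case $j=1$, also $x\sim y$.

The game is played on a draft. The $\forall$-player moves in odd rounds and the
$\exists$-player in even rounds. The move in round $i$ is a clashing pair
$(x_i,y_i)$, subject to these rules.
\begin{itemize}
\item In round $1$, the level is $h$ or $h-1$, the position $y_1$ lies in the
  row after that of $x_1$, and $x_1^+,y_1^+$ are both defined or both undefined.
\item In round $i\geq2$, the position $x_i$ is a child of $x_{i-1}$ and $y_i$ is
  a child of $y_{i-1}$. In round $2$, they may instead be a child of $x_1^+$ and
  a child of $y_1^+$.
\end{itemize}
A player who cannot move loses. The level is at most $h-1$ in round $2$ and
drops in every later round, so a play has at most $h$ moves. Both pebbles move
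to the right and stay in their rows. Every legal play therefore satisfies
\begin{equation}\label{eq:order}
  x_{i-1}<x_i,\qquad x_i<y_i,\qquad y_{i-1}<y_i .
\end{equation}

\begin{lemma}\label{lem:game}
The $\exists$-player wins the game on a draft iff the draft satisfies $(*)$.
\end{lemma}

\paragraph{The Rules in LTL}
We let the variables $x_i,y_i$ range over $\Ninf=\mathbb{N}\cup\{\infty\}$. For
each variable $z$, assume a formula $[z]$ that holds exactly at position $z$,
and nowhere if $z=\infty$. Let $\fm{lv}_j$, $\fm{lv}_{<j}$ and $\fm{wall}$ be
the evident disjunctions of letters. The following formulas say that $\varphi$
holds at $z$ (provided $z$ is not in the past), at some child, at the next cell
of the row, and somewhere in the next row:
\begin{align*}
  \fm{at}_z(\varphi) &:= \lozenge([z]\wedge\varphi),\\
  \fm{child}(\varphi) &:= \textstyle\bigvee_{j=2}^{h}
     \big(\fm{lv}_j\wedge\X(\fm{lv}_{<j}\U(\fm{lv}_{j-1}\wedge\varphi))\big),\\
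  \fm{right}(\varphi) &:=
     \X\big(\fm{lv}_{<h}\U(\fm{lv}_h\wedge\neg\fm{wall}\wedge\varphi)\big),\\
  \fm{below}(\varphi) &:=
     \X\big(\neg\fm{wall}\U(\fm{wall}\wedge((\X\neg\fm{wall})\U\varphi))\big).
\end{align*}
Let $D\subseteq\Sigma^2$ be the set of disagreeing pairs of letters. The current
position clashes with a later position $y$ iff it satisfies
\[
  \fm{clash}_y := \bigvee_{(a,b)\in D}\big(a\wedge\fm{at}_y(b)\big)\ \wedge\
  \Big(\fm{lv}_1\to\bigwedge_{t=1}^{n}\bigwedge_{a\in\Sigma}
     \big(\X^t a\leftrightarrow\fm{at}_y(\X^t a)\big)\Big).
\]
If the earlier rounds are legal, then round $i$ is legal iff $\fm{move}_i$ holds
at position $0$, where
\begin{align*}
  \fm{move}_1 &:= \fm{at}_{x_1}\big((\fm{lv}_h\vee\fm{lv}_{h-1})\wedge
      \fm{below}([y_1])\wedge\fm{clash}_{y_1}\big)\\
    &\qquad\wedge\big(\fm{at}_{x_1}(\fm{right}(\top))\leftrightarrow
      \fm{at}_{y_1}(\fm{right}(\top))\big),\\
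  \fm{move}_i &:= \textstyle\bigvee_{O}\Big(
      \fm{at}_{x_{i-1}}\big(O([x_i]\wedge\fm{clash}_{y_i})\big)\wedge
      \fm{at}_{y_{i-1}}\big(O([y_i])\big)\Big)\qquad(i\geq2).
\end{align*}
Here $O$ is $\fm{child}(\cdot)$, and for $i=2$ it also ranges over
$\fm{right}(\fm{child}(\cdot))$. The first illegal move loses, so we set
\[
  \fm{win}:=\neg\big(\fm{move}_1\wedge\neg(\fm{move}_2\wedge\cdots
     \neg(\fm{move}_{h-1}\wedge\neg\fm{move}_h)\cdots)\big).
\]
The $\exists$-player wins the game iff
\begin{equation}\label{eq:fo}
  \forall x_1\,\forall y_1\ \exists x_2\,\exists y_2\ \cdots\
  Qx_h\,Qy_h.\ \fm{win},
\end{equation}
where $Q$ is $\forall$ for odd $h$ and $\exists$ for even $h$.

\subsection{Sweeps}

We now split the prefix of~\eqref{eq:fo} into $k+l-1$ groups, called
\emph{sweeps}. Every variable keeps its quantifier:
\[
  \underbrace{(x_1\,y_1)\cdots(x_{l-1}\,y_{l-1})}_{l-1\text{ sweeps}}\ \
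  \underbrace{(x_l\,y_l\,y_{l+1})\,(x_{l+1}\,x_{l+2}\,y_{l+2}\,y_{l+3})\cdots
  (x_{h-2}\,x_{h-1}\,y_{h-1}\,y_h)}_{k\text{ sweeps}}.
\]
For $k=0$ only the first part is present. For $k\geq1$, the second part consists
of $(x_l\,y_l\,y_{l+1})$ and of $(x_{i-1}\,x_i\,y_i\,y_{i+1})$ for
$i=l+2,l+4,\dots,h-1$. The variable $x_h$ is then left over, and \LTL{} can
search for it without a quantifier. Accordingly, let $\fm{win}'$ be $\fm{win}$
with $[x_h]$ replaced by $\top$ if $k\geq1$, and let $\fm{win}'=\fm{win}$ if
$k=0$.

The \emph{swept sentence} has this prefix and the body $\fm{win}'$. In addition,
each variable that is not the first of its sweep ranges only over the values
greater than its predecessor. We use the convention $\infty>\infty$, so the
value $\infty$ is always available.

\begin{lemma}\label{lem:sweep}
On every draft, the swept sentence is equivalent to~\eqref{eq:fo}.
\end{lemma}

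\subsection{The CGS and the Final Formula}

The structure $\G$ has agents $\Xi=\{0,\dots,4\}$, all in one stage, and moves
$\Sigma\times\{\fm{wait},\fm{go}\}$. A state is a pair of a letter in $\Sigma$
and a \emph{phase} in $\{0,\dots,4\}$, and it is labelled by both. The initial
state is $((\#,\#),0)$. Agent $0$ chooses the next letter. For $1\leq i\leq4$,
phase $i-1$ changes to phase $i$ when agent $i$ plays $\fm{go}$. Otherwise the
phase stays the same.

On a path, let $t_i\in\Ninf$ be the time at which
$\fm{phase}_{i-1}\wedge\X\fm{phase}_i$ holds, or $\infty$ if there is none. A
play in $\G$ chooses these four times one after the other.

\begin{lemma}\label{lem:stop}
Let $A\subseteq\Xi$, $m\leq4$ and $P\subseteq\Ninf^m$. Let $Q_i$ be $\exists$ if
$i\in A$ and $\forall$ otherwise. Then $A$ can enforce $(t_1,\dots,t_m)\in P$
from the initial state iff
\[
  Q_1z_1\ Q_2z_2>z_1\ \cdots\ Q_mz_m>z_{m-1}.\ (z_1,\dots,z_m)\in P .
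\]
\end{lemma}

We use one path variable $\pi_g$ for the $g$th sweep $(z_1\cdots z_m)$, and we
let $[z_i]$ be the formula $\fm{phase}_{i-1}\wedge\X\fm{phase}_i$ on $\pi_g$.
Put $A_g=\Xi$ if all variables of the sweep are existential, and
$A_g=\{i\mid z_i\text{ is existential}\}$ otherwise. All letters are read on one
further path $\pi$. The reduction maps $w$ to
\[
  \Phi_w:=\exists\pi.\ \strat{A_1}\pi_1.\ \cdots\
  \strat{A_{k+l-1}}\pi_{k+l-1}.\ \ \fm{draft}\wedge\fm{win}' .
\]

\section{Related Work}

\paragraph{Strategic Hyperproperties}
Theorems~\ref{thm:upper} and~\ref{thm:lower} are due to Beutner and
Finkbeiner~\cite{BF21}. The journal version~\cite{BF23} streamlines their
proofs, and its lower bounds also rest on a counter construction. It further
refines the bounds and studies the complexity in the size of the system; we do
not address those extensions. The case $k=0$ is the known result for
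\texttt{HyperLTL}~\cite{FRS15,Rab16}, whose lower bound goes back to the
yardsticks of Sistla, Vardi and Wolper~\cite{SVW87}. The product in
Sec.~\ref{sec:mc} is also the folklore way to eliminate game quantifiers over
infinite words (see~\cite{KNPS26}).

\paragraph{Nested Addresses}
Towers of nested encodings originate in Stockmeyer's work~\cite{Sto74}. The
codes used in the proof of Lemma~\ref{lem:draft} and their recursive comparison
are standard. Frick and Grohe~\cite{FG04} compare such codes by short
first-order formulas, and Cachat and Walukiewicz~\cite{CW07} do so by games.
Comparing $n$ letters with those after a marked position, as in $\fm{clash}_y$,
is a familiar \LTL{} device that also appears in~\cite{BF21}. Condition $(*)$
resembles the grid axioms of domino reductions. What we add is the use of $(*)$
in place of any verification of the codes, and the regrouping of the comparison
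game into sweeps. We are not aware of an earlier proof along these lines.

\section{Conclusion}

The lower bound for linear \HATL{} with at least one simple quantifier needs
neither yardsticks nor verified counters. Below the outermost quantifier, the
only relevant decision of an agent is when to stop waiting. The two exponentials
per complex quantifier arise because one pass from left to right has room for
two rounds of address comparison.

\appendix

\section{Proofs for Sec.~\ref{sec:mc} -- HyperATL* Model Checking}\label{app:mc}

\begin{restate}{Proposition~\ref{prop:equiv}}
$\A_\varphi$ accepts exactly the tuples of paths that satisfy $\varphi$.
\end{restate}
\begin{proof}
We use induction on $\varphi$. The Boolean and temporal cases are those of the
usual translation of \LTL~\cite{Var95}: a play either enters the automaton of an
operand and stays there, or it loops in the new state of an until and is lost.

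Let $\varphi=\strat{A}\pi.\,\psi$ and fix the outer paths. A play of the
acceptance game builds a path of $\G$ from the correct start state, together
with a run of $\B$ on the extended tuple of paths. The $\exists$-player wins the
play iff this run is accepting. If $A=\Xi$, all choices are hers, so she wins
the game iff some path satisfies $\psi$.

If $\B$ is deterministic, the path determines the run. The acceptance game is
then the game on $\G$ in which she moves for $A$ with objective $\psi$. Winning
strategies for $A$ therefore win it. Conversely, a positional winning strategy
consults only the time, the state $(s,q)$, and the moves of earlier stages in
the current step. The first two are functions of the states visited so far, so
each agent in $A$ can compute its own part of her move.
\end{proof}

\begin{restate}{Theorem~\ref{thm:upper}}
Fix $k,l$ with $k+l\geq1$. For \HATL{} formulas with $k$ complex and $l$ simple
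quantifiers, model checking is in $(2k+l)$-\EXPTIME. For linear formulas and
$l\geq1$, it is in $(2k+l-1)$-\EXPSPACE.
\end{restate}
\begin{proof}
Put $e=2k+l$, and let $\poly$ denote polynomials in $|\varphi|+|\G|$. All
alphabets have polynomial size. A Boolean or temporal operator adds at most one
state, whose transitions use the initial transitions of each operand at most
once. Together these operators cost only a polynomial factor. By
Theorem~\ref{thm:aut}, a simple quantifier costs one exponential and leaves two
colours. A complex quantifier costs two exponentials, but only one in the number
of colours.

Thus $\A_\varphi$ is computed in time $\exp_e(\poly)$ and has at most
$\exp_{e-1}(\poly)$ colours. For closed $\varphi$ its alphabet has one letter,
and Theorem~\ref{thm:aut}(4) decides acceptance in time $\exp_e(\poly)$.

Now let $\varphi$ be linear and $l\geq1$. Suppose that some complex quantifier
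is directly followed by a simple one. The automaton for the latter is already an
NBA or the dual of one, so it can be determinised with a single exponential. The
whole computation then takes time $\exp_{e-1}(\poly)$.

Otherwise the outermost quantifier is simple. Negating if necessary, we may
assume $\varphi=\exists\pi.\,\psi$. We compute $\A_\psi$ in time
$\exp_{e-1}(\poly)$. By Theorem~\ref{thm:aut}(2), we can guess an accepting
lasso of the NBA $\A_\varphi$ state by state in space $\exp_{e-1}(\poly)$.
Savitch's theorem removes the nondeterminism.
\end{proof}

\section{Proofs for Sec.~\ref{sec:lb} -- Lower Bounds}\label{app:lb}

\begin{restate}{Lemma~\ref{lem:draft}}
Let $h\geq1$. Then $T$ accepts $w$ iff some draft satisfies $(*)$.
\end{restate}
\begin{proof}
Suppose a draft satisfies $(*)$. Pair the cells of two successive rows, starting
from their right ends. By $(*)$ and induction from right to left, every pair
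$(x,y)$ satisfies $x\sim y$ and $\fm{new}(x)=\fm{old}(y)$. In a draft,
$\fm{new}(x)=\#$ iff $x$ is a wall, so the pairing reaches the two walls at the
same time. The draft is therefore coherent, and $T$ accepts $w$.

Conversely, suppose $T$ accepts $w$. For $c<\exp_1(n)$, let
$\fm{code}_1(c)\in\Sigma_0^n$ be the binary expansion of $c$. For $1\leq j<h$,
$K=\exp_j(n)$ and $c<2^K$ with binary digits $b_0,\dots,b_{K-1}\in\Sigma_j$, let
\[
  \fm{code}_{j+1}(c)=b_0\,\fm{code}_j(0)\ b_1\,\fm{code}_j(1)\ \cdots\
  b_{K-1}\,\fm{code}_j(K-1).
\]
Write the computation as a coherent draft with $\exp_h(n)$ cells per row, and
put $\fm{code}_h(c)$ after each cell of column $c$, counting from $0$. Every
position of level $j\geq1$ is now followed by $\fm{code}_j(c)$ for a unique $c$,
its \emph{index}, and then by a position of level at least $j$.

In this word, two positions of the same level satisfy $x\sim y$ iff their
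indices are equal. This is clear on level $1$. On a higher level, by induction,
two children are related by $\sim$ iff they hold the same digit place. So
$x\not\sim y$ iff the indices of $x$ and $y$ differ in some digit. The premise
of $(*)$ thus says that $x$ and $y$ are in the same column, and the conclusion
follows.
\end{proof}

\begin{restate}{Lemma~\ref{lem:game}}
The $\exists$-player wins the game on a draft iff the draft satisfies $(*)$.
\end{restate}
\begin{proof}
We first show that a player who moves to $(x,y)$ in a round $i\geq2$ wins iff
$x\sim y$. On level $1$, the clash gives $x\sim y$ and the opponent cannot move.
On a higher level, by induction, the winning replies are the pairs of children
with different bits that are related by $\sim$. Such a pair exists iff
$x\not\sim y$.

The same description of winning replies applies to both options in round $2$.
Hence a legal first move wins for the $\forall$-player iff $x_1\sim y_1$ and, in
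case $x_1^+$ and $y_1^+$ are defined, $x_1^+\sim y_1^+$.

A winning first move on level $h$ is thus a pair of cells $x,y$ that satisfy the
premise of $(*)$, with $x\sim y$ and $\fm{new}(x)\neq\fm{old}(y)$. Every
position $z$ of level $h-1$ is a child of the last cell before it, and shares
its row and $z^+$ with that cell. So a winning first move on level $h-1$ exists
iff some cells $x,y$ satisfy the premise of $(*)$ and $x\not\sim y$. These are
exactly the two ways in which $(*)$ can fail.
\end{proof}

\begin{restate}{Lemma~\ref{lem:sweep}}
On every draft, the swept sentence is equivalent to~\eqref{eq:fo}.
\end{restate}
\begin{proof}
We transform~\eqref{eq:fo} in three steps. First, we put the variables in the
order of the sweeps, with $x_h$ last if $k\geq1$. This only swaps the two
variables of some rounds, which have the same quantifier.

Second, we restrict the ranges. Let $z$ be a variable of round $i$ with
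predecessor $z'$ in its sweep. When $z$ is chosen, all earlier rounds are fixed.
If one of them is illegal, the value of $\fm{win}$ is already determined.
Otherwise, by~\eqref{eq:order}, a finite value $z\leq z'$ makes round $i$ the
first illegal round, whatever the remaining choices are. The value $z=\infty$
has the same effect and stays available. So the excluded values do not matter.

Third, let $k\geq1$. The variable $x_h$ occurs only in $\fm{move}_h$, which lies
under $h$ negations. Moving its quantifier inwards therefore replaces
$\fm{move}_h$ by $\exists x_h.\,\fm{move}_h$. Each disjunct of $\fm{move}_h$
says that $[x_h]\wedge\fm{clash}_{y_h}$ holds at some position reached from
$x_{h-1}$ through $O$, and does not mention $x_h$ otherwise. Thus
$\exists x_h.\,\fm{move}_h$ is equivalent to $\fm{move}_h$ with $\top$ in place
of $[x_h]$.
\end{proof}

\begin{restate}{Lemma~\ref{lem:stop}}
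Let $A\subseteq\Xi$, $m\leq4$ and $P\subseteq\Ninf^m$. Let $Q_i$ be $\exists$ if
$i\in A$ and $\forall$ otherwise. Then $A$ can enforce $(t_1,\dots,t_m)\in P$
from the initial state iff
$Q_1z_1\ Q_2z_2>z_1\cdots Q_mz_m>z_{m-1}.\ (z_1,\dots,z_m)\in P$.
\end{restate}
\begin{proof}
On every path we have $t_i>t_{i-1}$, under our convention for $\infty$. Suppose
the sentence is true, and let $i\in A$ with $1\leq i\leq m$. Phase $i-1$ begins
at time $t_{i-1}+1$ (at time $0$ if $i=1$), and the history then shows
$t_1,\dots,t_{i-1}$. Agent $i$ picks a witness $z_i$ for these values and plays
$\fm{go}$ exactly at time $z_i$, so that $t_i=z_i$. If phase $i-1$ never begins,
then $t_i=\infty$ is the only value in range. Every outcome therefore satisfies
$P$.

If the sentence is false, the agents outside $A$ enforce the complement of $P$
in the same way. Against any strategies for $A$, this yields an outcome that
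violates $P$.
\end{proof}

\begin{restate}{Theorem~\ref{thm:lower}}
For all $k\geq0$ and $l\geq1$, there is a fixed CGS on which model checking
linear \HATL{} formulas with $k$ complex and $l$ simple quantifiers is
$(2k+l-1)$-\EXPSPACE-hard.
\end{restate}
\begin{proof}
The structure $\G$ depends only on $T$ and $h$. Let $h\geq2$. The formula
$\Phi_w$ is linear and computable in polynomial time. Each of the first $l-1$
sweeps has one kind of quantifier, so its coalition is $\emptyset$ or $\Xi$.
Each of the other $k$ sweeps has both kinds, so its coalition is neither. With
$\exists\pi$, this makes $l$ simple and $k$ complex quantifiers.

The letters on $\pi$ can spell any word that starts with $(\#,\#)$, and the body
of $\Phi_w$ depends on each $\pi_g$ only through the times assigned to its
sweep. We apply Lemma~\ref{lem:stop} to the quantifiers over the $\pi_g$, from
the inside out. This shows that $\G\models\Phi_w$ iff some draft satisfies the
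swept sentence. By Lemmas~\ref{lem:sweep}, \ref{lem:game} and~\ref{lem:draft},
this holds iff $T$ accepts $w$.

If $h=1$, then $k=0$ and $l=2$. We use
$\exists\pi.\,\forall\pi_1.\ \fm{draft}\wedge\psi$, where $x,y$ are the times
$t_1,t_2$ of $\pi_1$ and $\psi$ states $(*)$ for this one pair. The premise of
$(*)$ is
\[
  \fm{at}_x\big(\fm{lv}_1\wedge\fm{below}([y]\wedge\fm{lv}_1)\big)\wedge
  \bigwedge_{t=1}^n\bigwedge_{a\in\Sigma}
  \big(\fm{at}_x(\fm{right}(\X^ta))\leftrightarrow\fm{at}_y(\fm{right}(\X^ta))\big).
\]
Its conclusion is the same big conjunction without $\fm{right}$, together with
$\fm{new}(x)=\fm{old}(y)$, a condition on the letters at $x$ and $y$.
Lemma~\ref{lem:draft} gives correctness.

If $h=0$, then $k=0$, $l=1$, and every position is a cell. Under $\exists\pi$,
we require $\fm{draft}$, that the first row has length $n$, and that every new
symbol equals the old symbol $n$ positions later. This \LTL{} formula has
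polynomial size and describes the coherent drafts with rows of length $n$. One
exists iff $T$ accepts $w$.
\end{proof}

\end{document}
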